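# Correlation Clustering with Three Clusters: A Nearly Tight Lower Bound for Maximizing Agreements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-clustering variant of correlation clustering, the edges of a weighted graph carry labels $+$ and $-$. The task is to form at most $k$ clusters so as to maximize the weight of uncut $+$ edges and cut $-$ edges. For $k=3$, Swamy obtained the approximation ratio $0.77$ by semidefinite programming, and a better rounding of his relaxation is now known to achieve $0.8151$. We show that less than $0.005$ remains to be gained: *assuming the Unique Games Conjecture, it is NP-hard to achieve the ratio $0.82$ for $k=3$.* The best previous bound was $0.83601$, inherited from MAX 3-CUT. In particular, under the same assumption and $\mathrm P\ne\mathrm{NP}$, the $+$ edges make the three-cluster problem strictly harder than the cut problem, which is not so for two clusters. The main ingredient is an inequality for three-part partitions of Gaussian space that involves a positive and a negative correlation together. It holds in every dimension and for parts of any sizes, and its proof can be checked with a calculator.

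**Applications and Related Work.** Correlation clustering is due to Bansal, Blum and Chawla [2]. Swamy [14] gave a $0.7666$-approximation for maximizing agreements with any bound $k$ on the number of clusters, and a second relaxation with ratio $0.77$ for $k\le5$. García-Soriano and Miyauchi [4] improved these ratios by mixing Frieze–Jerrum roundings [3]. They obtain $0.8151$ for $k=3$ and $0.7818$ for unbounded $k$.

All the hardness results that follow assume the Unique Games Conjecture (UGC), a proof of which has been announced in [13]. For $k=2$ the optimal ratio is $0.878\ldots$, the same as for MAX CUT [5, 11]. For unbounded $k$ it is at most $0.802$ [4], which says nothing about $k=3$. For fixed $k$, [4] bounds what certain families of roundings can certify. To our knowledge, the best bound for $k=3$ against all algorithms came from graphs with only $-$ edges. This case is MAX 3-CUT, where Heilman [7] proved that the ratio $0.836008\ldots$ of [3, 6] is optimal. Our result removes more than three quarters of the gap between $0.8151$ and that number.

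As noted in [14], the problem is the special case of MAX-2-LIN-MOD-3 with only the constraints $y_i-y_j\equiv0$ and $y_i-y_j\not\equiv0$. Hardness results with arbitrary right-hand sides, such as the one in [7], use shifts of the labels to force the three parts to have equal size. No such device is available here, and unequal parts matter: the algorithm of [4] may return only two clusters.

**Our Techniques.** We use the reduction of Khot, Kindler, Mossel and O'Donnell [11] (see also [10]), with correlation $3/5$ on the $+$ edges and $-1/2$ on the $-$ edges. The new part is the Gaussian inequality that gives soundness.

From Heilman [7] we take the idea of rearranging each part into arcs on concentric circles and then comparing a radial operator with a weight. Averaging over spheres goes back to [9]. Heilman treats one correlation at a time, reduces to the plane using [8], and finishes by computer.

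We do not reduce the dimension. We rearrange in the plane that contains the first moments of the parts, and we pair each circle with its mirror image in the remaining coordinates. The even and odd parts under this reflection get different weights. What remains is an elementary inequality about the angles of two triangles.

## 1 Problem Description

As in [14], each edge $e$ has weights $w_{\mathsf{in}}(e),w_{\mathsf{out}}(e)\ge0$. A clustering earns $w_{\mathsf{in}}(e)$ if it keeps the ends of $e$ together, and $w_{\mathsf{out}}(e)$ if it separates them. Let $OPT$ be the largest total earned with at most three clusters.

A *unique game* is a bipartite graph with a permutation $\pi_{uv}$ of $[N]$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The UGC states that for each $\delta>0$ there is an $N$ for which it is NP-hard to distinguish games in which a $1-\delta$ fraction of the edges can be satisfied from games in which at most a $\delta$ fraction can.

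### 1.1 A Gaussian Program

Let $\Delta\subset\mathbb R^3$ be the probability simplex. Give $\mathbb R^n$ the standard Gaussian measure, and let $T_tf(x)=\mathrm E f(tx+\sqrt{1-t^2}\,Y)$ with $Y$ standard Gaussian. We will bound the value of the program

$$\max\ Q(f)=\langle f,Kf\rangle\quad\text{over measurable } f:\mathbb R^n\to\Delta,\qquad K=T_{3/5}-0.9\,T_{-1/2}.\tag{GP}$$

On Hermite polynomials of degree $d$, the operator $K$ has eigenvalue $c_d=0.6^d-0.9(-0.5)^d>0$. We have

$$c_0=0.1,\quad c_2=0.135,\quad c_3=0.3285,\quad c_4=0.07335,\quad c_5=0.105885,\quad c_6<0.033,\quad c_7<0.036 .$$

The $c_d$ decrease along odd $d$ and along even $d\ge2$. Checking $d=2,4,6$ directly, and using $0.8^8<0.24$ for the rest, we get

$$c_d\le0.24\,(3/4)^d\qquad\text{for even }d\ge2.\tag{1.1}$$

Summing geometric series gives

$$\sum_{j\ge1}c_{3+2j}=0.159,\quad\sum_{j\ge1}jc_{3+2j}<0.24,\quad\sum_{j\ge1}c_{4+2j}=0.05415,\quad\sum_{j\ge1}jc_{4+2j}<0.089.\tag{1.2}$$

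We may assume $n\ge3$. Write a point as $(r\cos\varphi,r\sin\varphi,z)$ with $z\in\mathbb R^{n-2}$, so that $r$ has density $re^{-r^2/2}$. From now on $k$ denotes an angular frequency. For each $k\ge0$, the Laguerre functions

$$e_{k,j}(r)=\sqrt{\tfrac{j!}{(j+k)!}}\,(r^2/2)^{k/2}L_j^{(k)}(r^2/2),\qquad j\ge0,$$

form an orthonormal basis for functions of $r$. If $P$ is a Hermite polynomial of degree $l$, then $e_{k,j}(r)\cos(k\varphi)P(z)$ has Hermite degree $k+2j+l$. So $K$ maps $g(r,z)\cos k\varphi$ to $(K_kg)\cos k\varphi$, where

$$K_k(e_{k,j}P)=c_{k+2j+l}\,e_{k,j}P .$$

**Laguerre moments.** We use three standard facts [15]: $|L_j^{(0)}(x)|\le e^{x/2}$, $\ \mathrm E[e_{0,j}^2r^2]=4j+2$, and $L_j^{(a+b)}=\sum_{i\le j}\frac{(b)_{j-i}}{(j-i)!}L_i^{(a)}$. The last one and orthogonality give

$$\mathrm E\frac{e_{2,j}^2}{r^2}=\frac14,\qquad\mathrm E\frac{e_{3,j}^2}{r^4}=\frac{j+2}{48},\qquad\mathrm E\frac{e_{0,j}^2}{r}=\sqrt{\frac\pi2}\sum_{i\le j}a_{j-i}^2a_i,\quad\text{where }a_i=\frac{(1/2)_i}{i!}.\tag{1.3}$$

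Since $\sum_ia_{j-i}a_i=1$ and $a_i\le\frac12$ for $i\ge1$, the last sum is at most $\frac34$ when $j\ge1$. Also $\mathrm E[e_{0,j}^2r]\le\sqrt{4j+2}\le2+0.6j$, and $\mathrm Er=\mathrm Er^{-1}=\sqrt{\pi/2}$.

**Radial noise.** For $0<t<1$, let $R_{k,t}$ multiply $e_{k,j}$ by $t^{k+2j}$. This is the planar operator $T_t$ at frequency $k$. Its kernel is a positive multiple of the Bessel function $I_k(trr'/(1-t^2))\ge0$. Hence the inequality $2g(r)g(r')\le g(r)^2+g(r')^2$ gives

$$\langle g,R_{k,t}g\rangle\le\mathrm E[(R_{k,t}1)g^2].\tag{1.4}$$

We need two classical formulas for the angle between correlated planar Gaussians. The first is

$$F_k(t):=\mathrm E R_{k,t}1=\Gamma(\tfrac k2+1)^2\sum_{j\ge0}\frac{(k/2)_j^2\,t^{k+2j}}{j!\,(j+k)!}=\frac k2\int_0^1\Big(\frac{t^2y(1-y)}{1-t^2y}\Big)^{k/2}\frac{dy}y\qquad(k\ge1).\tag{1.5}$$

The second is $R_{1,t}1=M\big(tr/\sqrt{1-t^2}\big)$. Here $M(a)$ is the expected cosine of the argument of $(a,0)+Y$, with $Y$ a standard planar Gaussian, and

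$$M(a)=\sqrt{\pi/8}\;a\,J(a^2/4),\qquad J(q)=e^{-q}\big(I_0(q)+I_1(q)\big).$$

By its definition $M$ is increasing. Since $J'=-e^{-q}I_1/q$, the ratio $M(a)/a$ is decreasing. Since $((1+q/2)J)'=e^{-q}I_2/2\ge0$, we have $M(a)\ge\sqrt{\pi/8}\,a/(1+a^2/8)$. Put

$$m(r)=R_{1,3/5}1+0.9\,R_{1,1/2}1=M(3r/4)+0.9\,M(r/\sqrt3).$$

Then $m$ is increasing. Jensen's inequality for $1/(1+x)$, with weights proportional to $3/4$ and $0.9/\sqrt3$, gives

$$m(r)\ge\frac{0.7956\,r}{1+0.0586\,r^2}\ge\omega(r):=\frac r{1.26+0.075r^2}.\tag{1.6}$$

## 2 The Lower Bound

Call $x,y\in[3]^N$ *$t$-correlated* if $x$ is uniform and, independently for each $j$, $y_j$ equals $x_j$ with probability $(1+2t)/3$ and is otherwise uniform on the other two values.

Given a unique game, create a node $(v,x)$ for each right vertex $v$ and each $x\in[3]^N$. Define a random *$t$-pair* of nodes as follows. Pick a left vertex $u$ with probability proportional to its degree, two independent random neighbors $v,v'$ of $u$, and $t$-correlated $x,y$. The pair consists of $(v,x\circ\pi_{uv})$ and $(v',y\circ\pi_{uv'})$. Set

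$$w_{\mathsf{in}}(e)=\Pr[\text{a }\tfrac35\text{-pair equals }e],\qquad w_{\mathsf{out}}(e)=0.9\,\Pr[\text{a }(-\tfrac12)\text{-pair equals }e].$$

**Analysis.** We first bound (GP), and return to this instance in Theorem 2.2. Let $\beta=2/\pi^2$. For $u\in\mathbb R^3$, write $s_k(u)=(\sin ku_i)_{i=1}^3$.

**LEMMA 2.1.** *For every $f:\mathbb R^n\to\Delta$ there is a function $\mu(r,z)\in\Delta$ such that, with $\nu=\mu-(\frac13,\frac13,\frac13)$ and $s_k=s_k(\pi\mu)$, we have $\mathrm E[\nu_iz]=0$ for each $i$ and*

$$Q(f)\le\frac1{30}+\langle\nu,K_0\nu\rangle+\beta\sum_{k\ge1}\frac{\langle s_k,K_ks_k\rangle}{k^2}.$$

*Proof.* The three vectors $\mathrm E[f_i(x)x]$ sum to zero. After a rotation they lie in the plane $z=0$. Let $\mu$ be the average of $f$ over $\varphi$. Then $\mathrm E[\nu_iz]=0$.

We use the rearrangement inequality on the circle [1]. It says that if $\kappa$ is even, $2\pi$-periodic and nonincreasing on $[0,\pi]$, then among $[0,1]$-valued functions $g,h$ with given means, $\iint g(\varphi)h(\varphi')\kappa(\varphi-\varphi')$ is largest for indicators of arcs centered at $0$. (The statement for sets implies this one, because with one function fixed the optimal choice of the other is an indicator.)

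Fix $(r,z)$ and $(r',z')$. The kernel of $T_t$ is a positive multiple of $\exp(trr'\cos(\varphi-\varphi')/(1-t^2))$. So the kernels of $T_{3/5}$ and of $-T_{-1/2}$ both decrease with the angle. Therefore $\langle f_i,Kf_i\rangle$ does not decrease when we replace $f_i$ by

$$\mathbf 1\{|\varphi|\le\pi\mu_i\}=\mu_i+\sum_{k\ge1}\frac{2\sin(k\pi\mu_i)}{\pi k}\cos k\varphi .$$

Sum over $i$ and use $\langle\mu,K_0\mu\rangle=c_0/3+\langle\nu,K_0\nu\rangle$. ∎

Next we bound each $K_k$ by a multiplication operator.

**LEMMA 2.2.** *Let $e_j$ be orthonormal functions, let $\gamma_j\ge0$, and let $w>0$ be a bounded function. Suppose that $\kappa\ge0$ satisfies $1/w\ge\kappa$ and $\kappa\gamma_j<1$ for all $j$. Put $D_j=\mathrm E[e_j^2(1/w-\kappa)]$. If*

$$\Sigma:=\sum_j\frac{\gamma_jD_j}{1-\kappa\gamma_j}\le1,$$

*then $\sum_j\gamma_j\langle g,e_j\rangle^2\le\mathrm E[wg^2]$ for all $g\in L^2$.*

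*Proof.* It suffices to treat finitely many $j$, all with $\gamma_j>0$. Let $b_j=\gamma_j\langle g,e_j\rangle$, $h=\sum b_je_j$, and $S=\sum b_j^2/\gamma_j=\langle g,h\rangle$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathrm E\frac{h^2}w\le\kappa\sum b_j^2+\Big(\sum|b_j|\sqrt{D_j}\Big)^2\le\kappa\sum b_j^2+\Sigma\cdot\sum b_j^2\,\frac{1-\kappa\gamma_j}{\gamma_j}\le S .$$

Hence $S^2=\langle g,h\rangle^2\le S\cdot\mathrm E[wg^2]$. ∎

Write $g^e$ and $g^o$ for the even and odd parts of $g$ under $z\mapsto-z$. Define the weights

$$w_e=0.143\min\Big(1,\frac r{0.3}\Big),\qquad w_o=\frac{2.8r}{5+r^2},\qquad w_2=\frac{r^2}{10+2.4r^2},\qquad w_3=\frac{r^4}{10+2.5r^4}.$$

We will also use the following identity. If $\sum u_i\in\pi\mathbb Z$, there are unit complex numbers $\eta_1,\eta_2,\eta_3$ whose cyclically consecutive ratios are $e^{2\mathrm iu_1},e^{2\mathrm iu_2},e^{2\mathrm iu_3}$. For these,

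$$|s_k(u)|^2=\tfrac14\big(9-|\eta_1^k+\eta_2^k+\eta_3^k|^2\big)\le\tfrac94.\tag{2.1}$$

**LEMMA 2.3.** *The functions of Lemma 2.1 satisfy*

$$\begin{aligned}
\langle\nu,K_0\nu\rangle&\le\mathrm E\big[w_e|\nu^e|^2+w_o|\nu^o|^2\big],\\
\langle s_1,K_1s_1\rangle&\le\mathrm E\big[m\,(|s_1^e|^2+\tfrac16|s_1^o|^2)\big],\\
\langle s_2,K_2s_2\rangle&\le\tfrac94\cdot0.24\,F_2(\tfrac34)+\mathrm E\big[w_2|s_2^o|^2\big],\\
\langle s_3,K_3s_3\rangle&\le\mathrm E\big[w_3(|s_3^e|^2+\tfrac14|s_3^o|^2)\big],\\
\langle s_k,K_ks_k\rangle&\le\tfrac94\big(F_k(\tfrac35)+0.9F_k(\tfrac12)\big)\qquad(k\ge4).
\end{aligned}$$

*Proof.* Expand in Hermite polynomials of $z$. On the coefficient of a polynomial of degree $l$, the operator $K_k$ acts radially with eigenvalues $c_{k+2j+l}$. Even $l$ make up the even part and odd $l$ the odd part. We bound these radial operators one at a time. In each use of Lemma 2.2, the $D_j$ come from the Laguerre moments and the tail sums from (1.2).

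*Case $k=0$, $l$ even.* Take $w=w_e$, $\kappa=1/0.143$ and $\gamma_j=c_{l+2j}$. Since $e_{0,j}^2e^{-r^2/2}\le1$, we have $D_j\le\kappa\int_0^{0.3}(0.3-r)\,dr=0.045\kappa$. So

$$\Sigma\le0.045\sum_{d\text{ even}}\frac{c_d}{0.143-c_d}\le0.045\Big(\frac{0.1}{0.043}+\frac{0.135}{0.008}+\frac{0.07335}{0.06965}+\frac{0.05415}{0.11}\Big)<0.94 .$$

*Case $k=0$, $l$ odd.* Take $w=w_o$ and $\kappa=1.59<2\sqrt5/2.8$. Then $D_0\le1.096$, and $D_j\le0.803+0.215j$ for $j\ge1$. For $l\ge3$ take $\gamma_j=c_{3+2j}$, which gives

$$\Sigma\le\frac{0.3285\cdot1.096}{0.477}+\frac{0.803\cdot0.159+0.215\cdot0.24}{0.831}<0.98 .$$

For $l=1$ the component $j=0$ is absent, because $\mathrm E[\nu_iz]=0$. So we take $\gamma_0=0$ and $\gamma_j=c_{1+2j}$ for $j\ge1$, which gives

$$\Sigma\le\frac{0.3285\cdot1.018}{0.477}+\frac{0.803\cdot0.159+0.215\cdot0.399}{0.831}<0.96 .$$

*Case $k=1$.* For even $l$ the operator is at most $R_{1,3/5}+0.9R_{1,1/2}$, and (1.4) gives the weight $m$. For odd $l$ it is at most $0.18R_{1,3/4}$ by (1.1), which gives the weight $0.18M(3r/\sqrt7)$. Since $M(a)/a$ decreases, this weight is at most

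$$\frac{0.18\cdot3/\sqrt7}{3/4+0.9/\sqrt3}\,m\le\frac m6 .$$

*Case $k=2$.* The operator $0.24R_{2,3/4}$ has eigenvalues $b_j=0.24(3/4)^{2+2j}$. By (1.4) and (2.1), its contribution is at most $\frac94\cdot0.24F_2(\frac34)$. For even $l$ it dominates $K_2$, by (1.1).

For odd $l$ the eigenvalues of $K_2$ are at most $c_{3+2j}\le b_j+\gamma_j$, where $\gamma_0=0.1935$, $\gamma_1=0.03$ and all other $\gamma_j$ are $0$. For $j\ge2$ this uses $c_7<b_2$ and $c_{d+2}\le0.36c_d$ for odd $d$. Take $w=w_2$ and $\kappa=2.4$. Then $D_j=2.5$, and

$$\Sigma=2.5\Big(\frac{0.1935}{0.5356}+\frac{0.03}{0.928}\Big)<0.99 .$$

*Case $k=3$.* For even $l$ take $w=w_3$, $\kappa=2.5$ and $\gamma_j=c_{3+2j}$, so that $D_j=5(j+2)/24$. For odd $l$ take $w=w_3/4$, $\kappa=10$ and $\gamma_j=c_{4+2j}$, so that $D_j=5(j+2)/6$. The two values of $\Sigma$ are at most

$$\frac5{24}\Big(\frac{0.657}{0.178}+\frac{0.24+0.318}{0.735}\Big)<0.93\qquad\text{and}\qquad\frac56\Big(\frac{0.1467}{0.266}+\frac{0.089+0.1083}{0.67}\Big)<0.71 .$$

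*Case $k\ge4$.* For every $l$ the operator is at most $R_{k,3/5}+0.9R_{k,1/2}$. Apply (1.4) and (2.1). ∎

We now turn to the pointwise problem. Let

$$Z(u)=\tfrac94-|s_1(u)|^2,\qquad H(p)=\max\big(\tfrac32p,\ 4p-\tfrac5{12}\big),\qquad g(v)=1-\cos(\pi\sqrt{2v}).$$

The function $g$ is increasing and concave on $[0,\frac12]$, since $g'(v)=\pi^2\sin\theta/\theta$ with $\theta=\pi\sqrt{2v}$.

**LEMMA 2.4.** *Let $\mu\in\Delta$, $u=\pi\mu$ and $\nu=\mu-(\frac13,\frac13,\frac13)$. Then*

*(a) $Z(u)\ge H(|\nu|^2)$;*

*(b) $|s_3(u)|^2\le19Z(u)$.*

*Moreover,*

*(c) if $\delta\in[-\frac\pi2,\frac\pi2]^3$ and $\sum\delta_i=0$, then $\sum\sin^2\delta_i\ge g(|\delta|^2/\pi^2)$.*

*Proof.* (a) Let $\theta\le\pi/3$ be the smallest angle. Write the other two as $(\pi-\theta)/2\pm t$, where $0\le t\le t_0=(\pi-3\theta)/2$. With $y=1-3\theta/\pi$ we have

$$Z=(\cos\theta-\tfrac12)^2+2\cos\theta\sin^2t,\qquad|\nu|^2=y^2/6+2t^2/\pi^2 .$$

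Concavity of the cosine gives $\cos\theta-\frac12\ge y/2$. The function $\cos\theta\,(\sin t_0/t_0)^2$ is log-concave in $\theta\in[0,\pi/3]$, with end values $4/\pi^2$ and $1/2$. So it is at least $4/\pi^2$. As $\sin t/t$ decreases, we get

$$Z\ge y^2/4+8t^2/\pi^2=4|\nu|^2-5y^2/12 .$$

The middle expression is at least $\frac32|\nu|^2$, and the last is at least $4|\nu|^2-\frac5{12}$.

(b) In (2.1), rotate so that $\eta_1\eta_2\eta_3=1$. Put $\sigma=\sum\eta_i$ and $t=|\sigma|$, so that $4Z=t^2$. Newton's identity gives $\sum\eta_i^3=\sigma^3-3t^2+3$. If $q=3t^2+t^3\le3$, then

$$4|s_3|^2\le6q-q^2\le18t^2+6t^3-9t^4\le19t^2 .$$

Otherwise $t>0.8$, and $19t^2>9\ge4|s_3|^2$.

(c) Let $|\delta|^2=2t^2$. Since $\sum\delta_i=0$, we have $\sum\sin^2\delta_i=2-2\prod\cos\delta_i$. For the same reason, every $\lambda\ge\pi/2$ satisfies

$$0\le\prod_i\Big(1-\frac{\delta_i^2}{\lambda^2}\Big)=\Big(1-\frac{t^2}{\lambda^2}\Big)^2-\frac{(\delta_1\delta_2\delta_3)^2}{\lambda^6}\le\Big(1-\frac{t^2}{\lambda^2}\Big)^2 .$$

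Multiplying over $\lambda=\frac\pi2,\frac{3\pi}2,\dots$ gives $\prod\cos\delta_i\le\cos^2t$. Thus $\sum\sin^2\delta_i\ge2\sin^2t=g(|\delta|^2/\pi^2)$. ∎

**LEMMA 2.5.** *For all $r>0$:*

*(a) $w_2\le\frac5{12}m$, $\ w_3\le\frac5{19}m$ and $w_3\le1.6\,w_2$;*

*(b) $m-\frac{19}9w_3\ge0.473\min(1,\frac32r)$;*

*(c) $\min(4.575m-10.2w_2,\ 3.9m-4.7w_2)\ge w_o/\beta$.*

*Proof.* By (1.6) and monotonicity, $m\ge0.64\min(r,2)$ for all $r$, and $m\ge1.55$ for $r\ge3$.

(a) The first bound follows from $w_2\le\min(0.103r,\,0.417)$. The third is equivalent to $1.6r^4-10r^2+16\ge0$, and this quadratic in $r^2$ has negative discriminant.

The second bound follows from $w_3\le0.162r$ when $r\le2$, and from $w_3\le0.4$ when $r\ge3$. On $[2,3]$ it suffices, by (1.6), to show $23.94+1.425r^2\le50/r^3+12.5r$. The tangent at $2.5$ gives $50/r^3\ge12.8-3.84r$. So we need $8.66r-1.425r^2\ge11.14$. This holds at $2$ and at $3$, and hence between them by concavity.

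(b) For $r\ge1.6$, part (a) gives the lower bound $\frac49\omega(1.6)>0.489$. For smaller $r$ use $w_3\le\min(r^2,r^4)/10$. The function $\omega-\frac{19}{90}\min(r^2,r^4)$ is concave on $[0,1]$ and on $[1,1.6]$. At $r=0,\frac23,1,1.6$ its values are at least $0,\ 0.473,\ 0.537,\ 0.561$.

(c) We have $w_o/\beta\le13.82r/(5+r^2)$. For $r\le3$, replace $m$ by $\omega$ and multiply by $W/r$, where $W=(1.26+0.075r^2)(5+r^2)$. Convexity in $r^2$ shows that $W\le0.86(10+2.4r^2)$ on this range. So it suffices to show

$$5.46+3.538r^2\ge10.2\cdot0.86\,r\qquad\text{and}\qquad2.08+2.86r^2\ge4.7\cdot0.86\,r .$$

By the AM–GM inequality, the left sides are at least $8.79r$ and $4.87r$, which is enough.

For $3\le r\le4$ we have $w_2\le0.331$, so the minimum in (c) exceeds $3.7$, while $w_o/\beta<2.97$. For $r\ge4$ we have $w_2\le0.417$, so the minimum exceeds $2.8$, while $w_o/\beta<2.64$. ∎

**LEMMA 2.6.** *For any function $\mu(r,z)\in\Delta$, put $p=|\nu^e|^2$, $v=|\nu^o|^2$ and*

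$$D=m\big(\tfrac94-|s_1^e|^2-\tfrac16|s_1^o|^2\big)-\tfrac14w_2|s_2^o|^2-\tfrac19w_3\big(|s_3^e|^2+\tfrac14|s_3^o|^2\big).$$

*Then at every point*

$$w_ep+w_ov-\beta D\le\frac{0.143}6\Big(\min\big(1,\tfrac r{0.3}\big)-\min\big(1,\tfrac32r\big)\Big).$$

*Proof.* Write $\pi\mu(r,\pm z)=a\pm\delta$. Then $a/\pi\in\Delta$, $\sum\delta_i=0$ and $|\delta_i|\le\pi/2$. Also $v=|\delta|^2/\pi^2\le\frac12$ and $p\le\frac23$. Coordinatewise,

$$s_k^e=\sin ka\,\cos k\delta,\qquad s_k^o=\cos ka\,\sin k\delta .$$

Let $\bar Z$ be the average of $Z(a+\delta)$ and $Z(a-\delta)$, and let $G=\sum\sin^2\delta_i$. Then

$$|s_1^e|^2+|s_1^o|^2=\tfrac94-\bar Z,\qquad|s_1^e|^2-|s_1^o|^2=\tfrac94-Z(a)-G .$$

By Lemma 2.4(b), $|s_3^e|^2\le19Z(a)$ and $|s_3^e|^2+|s_3^o|^2\le19\bar Z$. By (2.1), $\frac14|s_2^o|^2\le\frac14|s_2(\delta)|^2\le\min(G,\frac9{16})$. Therefore

$$D\ge A\bar Z+BZ(a)+\tfrac5{12}mG-w_2\min(G,\tfrac9{16}),\tag{2.2}$$

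where $A=\frac7{12}m-\frac{19}{36}w_3$ and $B=\frac5{12}m-\frac{19}{12}w_3$. By Lemma 2.5(a), the right side of (2.2) is nondecreasing in each of $\bar Z$, $Z(a)$ and $G$.

Lemma 2.4 gives $Z(a)\ge H(p)$ and $G\ge g(v)$. Together with the convexity of $H$, it also gives $\bar Z\ge H(p+v)$. Let $h$ be the piecewise linear function through $(0,0)$, $(\frac16,\frac14)$, $(\frac13,\frac{11}{12})$ and $(\frac12,2)$. We claim that

$$H(p+v)\ge H(p)+h(v).$$

For $v\le\frac13$ we have $h(v)=H(v)$, and $H$ is superadditive because it is convex with $H(0)=0$. For $v\ge\frac13$, note that $0\le\mu(r,z)\cdot\mu(r,-z)=\frac13+p-v$. Hence

$$H(p+v)-H(p)=4v-\tfrac5{12}+\tfrac52\min(p,\tfrac16)\ge4v-\tfrac5{12}+\tfrac52(v-\tfrac13)=h(v).$$

This proves the claim. Substituting in (2.2),

$$D\ge(m-\tfrac{19}9w_3)H(p)+\Phi(v),\qquad\Phi(v)=Ah(v)+\tfrac5{12}m\,g(v)-w_2\min\big(g(v),\tfrac9{16}\big).$$

*The odd part.* Let $v_1=0.06331\ldots$ solve $g(v_1)=\frac9{16}$. We have $\Phi(0)=0$, and $\Phi$ is concave between consecutive points of $0,v_1,\frac16,\frac13,\frac12$. So $\Phi(v)/v$ is smallest at one of the last four points. Lemma 2.5(a) gives $A\ge\frac7{12}m-0.845w_2$, which yields the following bounds.

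| $v$ | $h(v)/v$ | $g(v)/v$ is at least | $\Phi(v)/v$ is at least |
|---|---|---|---|
| $v_1$ | $1.5$ | $8.88$ | $4.575m-10.2w_2$ |
| $1/6$ | $1.5$ | $7.44$ | $3.975m-4.7w_2$ |
| $1/3$ | $2.75$ | $5.51$ | $3.9m-4.1w_2$ |
| $1/2$ | $4$ | $4$ | $4m-4.6w_2$ |

By Lemma 2.5(c), $\beta\Phi(v)\ge w_ov$.

*The even part.* By Lemma 2.5(b), $\beta(m-\frac{19}9w_3)\ge\frac23\cdot0.143\min(1,\frac32r)$. So the left side of the lemma is at most

$$0.143\Big(p\min\big(1,\tfrac r{0.3}\big)-\tfrac23H(p)\min\big(1,\tfrac32r\big)\Big).$$

This is piecewise linear in $p$, so it suffices to check $p=0,\frac16,\frac23$. At $p=\frac16$ it equals the stated bound, which is nonnegative. At $p=0$ it vanishes. At $p=\frac23$ it is at most $0$, since $H(\frac23)=\frac94$ and $\frac94\cdot\frac32>\frac1{0.3}$. ∎

**THEOREM 2.1.** *For every $n$ and every measurable $f:\mathbb R^n\to\Delta$, we have $Q(f)\le0.4391$.*

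*Proof.* The density of $r$ is at most $r$, and $\int_0^\infty r\,(1-\min(1,r/c))\,dr=c^2/6$. So the bound in Lemma 2.6 has expectation at most $0.143(\frac49-0.09)/36<0.00141$. Lemmas 2.1, 2.3 and 2.6 now give

$$Q(f)\le\frac1{30}+0.00141+\frac9{2\pi^2}\Big(\mathrm Em+0.06F_2(\tfrac34)+\sum_{k\ge4}\frac{F_k(\frac35)+0.9F_k(\frac12)}{k^2}\Big).$$

By (1.5), $F_2(\frac34)=1+\frac79\ln\frac7{16}<0.3571$, and

$$F_1(t)=\frac{\pi t}4\Big(1+\frac{t^2}8+\frac{3t^4}{64}+\frac{25t^6}{1024}+\frac{245t^8}{16384}+\cdots\Big),\qquad F_4(t)=t^4\Big(\frac16+\frac{2t^2}{15}+\frac{t^4}{10}+\frac{8t^6}{105}+\cdots\Big).$$

The coefficients of both series decrease, so geometric series bound the tails. This gives

$$\mathrm Em=F_1(\tfrac35)+0.9F_1(\tfrac12)<0.86171,\qquad F_4(\tfrac35)+0.9F_4(\tfrac12)<0.042 .$$

For $t\le\frac35$ we have $t^2y(1-y)/(1-t^2y)\le\frac19$, because $10y-9y^2\le\frac{25}9$. So the integral in (1.5) gives $F_k/k\le3^{4-k}F_4/4$ for $k\ge4$. The sum over $k\ge4$ is therefore at most $\frac{0.042}4(\frac14+\frac15\cdot\frac12)<0.00368$. Altogether,

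$$Q(f)\le0.033334+0.00141+0.455946\,(0.86171+0.02143+0.00368)<0.4391.\qquad∎$$

**THEOREM 2.2.** *Assume the UGC. For every $\epsilon>0$ it is NP-hard to distinguish three-cluster instances with $OPT\ge\frac{49}{30}-\epsilon$ from those with $OPT\le1.3391+\epsilon$. In particular, it is NP-hard to maximize agreements with at most three clusters to within the ratio $0.82$.*

*Proof.* We analyze the instance built at the start of this section, following [11]. Take $\delta$ small in terms of $\epsilon$. We may assume $N\ge1/\delta$, since a random labeling satisfies a $1/N$ fraction of the edges of the game. Loops have total weight at most $1.9(11/15)^N$, so deleting them has a negligible effect.

*Completeness.* Suppose that $\ell$ satisfies a $1-\delta$ fraction of the edges. Put the node $(v,x)$ in cluster $x_{\ell(v)}$. When $uv$ and $uv'$ are both satisfied, the ends of a $t$-pair lie in clusters $x_{\ell(u)}$ and $y_{\ell(u)}$. These coincide with probability $\frac{11}{15}$ for $t=\frac35$, and never for $t=-\frac12$. So this clustering earns at least $(1-2\delta)(\frac{11}{15}+0.9)=(1-2\delta)\frac{49}{30}$.

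*Functions with small influences.* For $f:[3]^N\to\Delta$, put $Q(f)=\sum_dc_d\|f^{=d}\|^2$, where $f^{=d}$ is the part of Fourier degree $d$. Then $Q(f)$ is $\mathrm E[f(x)\cdot f(y)]$ at correlation $\frac35$ minus $0.9$ times the same quantity at correlation $-\frac12$.

We use the invariance principle of [12] in the following form. For all $\gamma,\eta>0$ there are $d$ and $\tau>0$ with this property. Suppose that $f:[3]^N\to[0,1]$ has all its degree-$\le d$ influences at most $\tau$. Write $\sum_j(1-\gamma)^jf^{=j}$ as a multilinear polynomial $P$ in two orthonormal mean-zero variables per coordinate. Then $\mathrm E\,\mathrm{dist}(P(Y),[0,1])^2\le\eta$ for a standard Gaussian $Y\in\mathbb R^{2N}$.

Apply this to the three coordinates of a function $f:[3]^N\to\Delta$ whose degree-$\le d$ influences are all at most $\tau$. The three polynomials sum to $1$. So the vector $P(Y)$ is within $O(\sqrt\eta)$, in $L^2$, of its nearest-point projection onto $\Delta$. The smoothing changes $Q$ by $O(\gamma)$, since $\sup_jjc_j<\infty$. Substituting Gaussian variables preserves the weight at each degree, and hence preserves $Q$. The projection changes $Q$ by $O(\sqrt\eta)$. For suitable $\gamma$ and $\eta$, Theorem 2.1 therefore gives $Q(f)\le0.4391+\epsilon/2$.

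*Soundness.* Given a clustering, let $f_v(x)\in\Delta$ be the unit vector that indicates the cluster of $(v,x)$. Let $f_u(x)$ be the average of $f_v(x\circ\pi_{uv})$ over the neighbors $v$ of $u$. The clustering earns $0.9+\mathrm E_uQ(f_u)$.

Suppose that this exceeds $1.3391+\epsilon$. Since $Q\le1$, with probability at least $\epsilon/2$ we have $Q(f_u)>0.4391+\epsilon/2$. Each such $f_u$ has a coordinate of degree-$\le d$ influence greater than $\tau$, and we take that coordinate as $\ell(u)$. By convexity of influences, $\pi_{uv}^{-1}(\ell(u))$ has degree-$\le d$ influence at least $\tau/2$ on $f_v$ for at least a $\tau/2$ fraction of the neighbors $v$.

Each $f_v$ has at most $2d/\tau$ coordinates with that much influence. Choose $\ell(v)$ at random among them. In expectation this labeling satisfies at least an $\epsilon\tau^2/(8d)$ fraction of the edges. If the game has value at most $\delta$ and $\delta$ is smaller than this fraction, we have a contradiction.

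Finally, $1.3391\cdot30/49<0.8199$. ∎

### 2.1 Improvements

We have not determined the exact threshold. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorem 2.2 and [4] place it in $[0.8151,\,0.8199]$.

Theorem 2.1 has little slack. By the formula of [6], three $120^\circ$ sectors have $Q=0.4365\ldots$, so no bound on (GP) can give a ratio below $0.8182$. Numerically, the worst case for the rounding of [4] has positive correlation near $0.657$ and relative weight near $0.67$ on the $-$ edges. At that point the three sectors tie with two half-spaces. We conjecture that both partitions are optimal there, which would make the threshold about $0.8152$.
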